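# A short proof that AdaBoost preserves stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kutin and Niyogi that AdaBoost, run with a weak and stable learner, is almost-everywhere stable and has small generalization error. We put a floor under the error rates from which AdaBoost computes its coefficients. The resulting algorithm is stable at every training set, and on almost all training sets it coincides with AdaBoost. We recover the theorem with its original constants, quoting only the classical bounded differences inequality. The same device reduces the dependence on the number of rounds $T$ from $2^{O(T^2)}$ to $2^{O(T)}$, and an example shows that the stability constant can grow exponentially.

## 1 Introduction

We give a short proof that AdaBoost [4] preserves stability. This theorem is due to Kutin and Niyogi [7, Theorem 5.8]. It says that if the base learner is stable and weak, then, for all but an exponentially small fraction of training sets of size $m$, replacing one example changes the output of AdaBoost by $O(1/m)$. It also bounds the generalization error, with no assumption on VC dimension.

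Bousquet and Elisseeff [1] show, using McDiarmid's inequality [9], that an algorithm generalizes if it is stable at *every* training set. Their result does not apply directly to AdaBoost, whose coefficients blow up when an error rate approaches zero. Kutin and Niyogi therefore extend McDiarmid's inequality to allow an exceptional set, and redo the generalization argument in that setting. They then control a round of AdaBoost by means of a constrained maximization and a lemma with nine parts.

Later work develops the probabilistic side of this argument. Kutin [6] and Warnke [12] prove further inequalities with exceptional sets, and Kutin and Niyogi [8] derive generalization from weaker forms of stability. Combes [3] comes closest to our approach: he replaces a function by a Lipschitz extension from its good set, and applies McDiarmid's inequality to the extension. This shortens the concentration step but leaves the analysis of AdaBoost to be done. Gao and Zhou [5] treat AdaBoost under a different notion, approximation stability. We know of no earlier proof of the theorem itself other than the original.

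In this paper we modify the algorithm, so that no inequality with an exceptional set is needed. *Floored AdaBoost* treats any error rate below a prescribed floor as equal to that floor. The theorem of Kutin and Niyogi appears below as Theorem 5.6, and follows from three facts:

1. Corollary 5.4: Floored AdaBoost is stable everywhere.
2. Lemmas 4.2 and 5.5: With high probability, the floors have no effect.
3. Theorem 3.4: An algorithm which is stable everywhere generalizes.

The extended concentration inequality and the almost-everywhere generalization theorem [7, Lemmas 3.2 and 3.3, Theorem 3.4] drop out. One use of convexity replaces the maximization [7, Lemmas 5.1 and 5.2]. We also observe that a single function determines both a round's contribution to the output and its new weights. This reduces the perturbation analysis [7, Lemma 5.3] to two inequalities.

Several ingredients are borrowed, although we prove everything we use except McDiarmid's inequality. From [7] we take the argument for Lemma 4.2, the round-by-round comparison of two runs, and the observation that a round at most halves any weight. Theorem 3.4 is the argument of Bousquet and Elisseeff. Bounding the normalizing constants by convexity, and multiplying them over the rounds, goes back to Freund and Schapire [4]. Schapire and Singer [10] smooth boosting coefficients to keep them bounded. Reweighting estimates like the one in Lemma 5.3 are known for Bayesian posteriors; see Sprungk [11].

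Kutin and Niyogi ask whether their dependence on $T$ can be improved to $2^{O(T)}$. We show in Section 5.4 that it can. That section is not needed for the main theorem.

## 2 Preliminaries

We work in the setting of [7]. As is done there, we take all functions whose expectations appear to be measurable.

### 2.1 Error rates

Let $D$ be a distribution on $\mathcal Z=\mathcal X\times\{0,1\}$. A *classifier* is a map $h:\mathcal X\to[0,1]$, and its *cost* at $z=(x,y)$ is $c(h,z)=|h(x)-y|$. For a distribution $p$ on $\mathcal Z$ and a class $\mathcal H$ of classifiers, put
$$\mathrm{Err}_p(h)=\mathbf E_{z\sim p}\,c(h,z),\qquad \mathrm{Err}_p(\mathcal H)=\inf_{h\in\mathcal H}\mathrm{Err}_p(h).$$
When a training set $S=(z_1,\dots,z_m)$ is used in place of a distribution, it stands for its empirical distribution. Unless we say otherwise, probabilities and expectations refer to $S\sim D^m$.

**Definition 2.1** A *learning algorithm* assigns a classifier $f_p$ to each finitely supported distribution $p$ on $\mathcal Z$. Its *generalization error* at $S$ is $|\mathrm{Err}_S(f_S)-\mathrm{Err}_D(f_S)|$.

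### 2.2 Notions of stability

Write $S^{i,u}$ for $S$ with $z_i$ replaced by $u\in\mathcal Z$. For finitely supported distributions, write
$$\|p-p'\|=\sum_z|p(z)-p'(z)|=2\sum_z\big(p(z)-p'(z)\big)_+.$$
The empirical distributions of $S$ and $S^{i,u}$ are at distance at most $2/m$.

**Definition 2.2** An algorithm has *$L_1$-stability $\lambda$* if $|c(f_p,z)-c(f_{p'},z)|\le\lambda\|p-p'\|$ for all $p,p',z$.

**Definition 2.3** An algorithm is *$\beta$-stable at $S$* if $|c(f_S,z)-c(f_{S^{i,u}},z)|\le\beta$ for all $i,u,z$. It has *change-one stability $\beta$* if this holds for every $S\in\mathcal Z^m$. It is *$(\beta,\delta)$-stable* if this holds with probability at least $1-\delta$.

## 3 Stability and generalization error

This section concerns only algorithms which are stable everywhere.

### 3.1 Bounded differences

Let $b>0$. A function $\Phi:\mathcal Z^m\to\mathbb R$ has *differences bounded by $b$* if $|\Phi(S)-\Phi(S^{i,u})|\le b$ for all $S,i,u$.

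**Lemma 3.1 (McDiarmid [9])** *If $\Phi$ has differences bounded by $b$, and $r>0$, then each of the events $\Phi-\mathbf E\Phi\ge r$ and $\Phi-\mathbf E\Phi\le-r$ has probability at most $\exp(-2r^2/(mb^2))$.*

**Note 3.2** Adding the two tails gives a leading factor of 2. The proof in [7] produces this factor, but the main theorem there is stated without it. The next lemma serves only to obtain the statement as printed. A reader who accepts the factor may use Lemma 3.1 in its place. The proof is a covariance computation of the kind used in Stein's method; compare Chatterjee [2].

**Lemma 3.3** *If $\Phi$ has differences bounded by $b$, and $r\ge b/2$, then*
$$\Pr(|\Phi-\mathbf E\Phi|>r)\le\exp\big(-r^2/(4mb^2)\big).$$

**Proof:** Assume $\mathbf E\Phi=0$. Let $P=\Pr(|\Phi|>r)$ and $s=r^2/(mb^2)$. If $s\ge1$, Lemma 3.1 gives $P\le2e^{-2s}\le e^{-s}$. So suppose $s<1$.

Let $\Psi$ be $\Phi$ clipped to $[-r,r]$, and let
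$$Y_i=\mathbf E(\Phi\mid z_1,\dots,z_i)-\mathbf E(\Phi\mid z_1,\dots,z_{i-1}),$$
so that $\Phi=\sum_iY_i$. Draw $u\sim D$ independently of $S$. The average of $Y_i$ over $z_i$ is zero, and $\Psi(S^{i,u})$ does not involve $z_i$. Hence
$$r^2P\le\mathbf E(\Phi\Psi)=\sum_{i=1}^m\mathbf E\Big[Y_i\,\big(\Psi(S)-\Psi(S^{i,u})\big)\Big].$$
Both factors in the brackets have absolute value at most $b$. If $|\Phi(S)|$ and $|\Phi(S^{i,u})|$ both exceed $r\ge b/2$, then these two values of $\Phi$ have the same sign, and the second factor vanishes. That factor is thus nonzero with probability at most $2(1-P)$. We get $sP\le2(1-P)$, and so $P\le1/(1+s/2)\le e^{-s/4}$. ∎

### 3.2 Change-one stability and generalization error

**Theorem 3.4 (after Bousquet and Elisseeff [1])** *Suppose an algorithm has change-one stability $\gamma$, and let $b\ge2\gamma+1/m$. Then, for all $\tau>0$,*
$$\Pr\big(|\mathrm{Err}_S(f_S)-\mathrm{Err}_D(f_S)|>\tau+b\big)\le\exp\big(-\tau^2/(4mb^2)\big).$$

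**Proof:** Let $\Phi(S)=\mathrm{Err}_S(f_S)-\mathrm{Err}_D(f_S)$. Replacing an example changes the first term by at most $\gamma+1/m$ and the second by at most $\gamma$. So $\Phi$ has differences bounded by $b$. Exchanging $z_i$ with an independent $u\sim D$ gives $\mathbf E\,c(f_S,z_i)=\mathbf E\,c(f_{S^{i,u}},u)$, and therefore
$$|\mathbf E\Phi|=\Big|\frac1m\sum_{i=1}^m\mathbf E\big(c(f_{S^{i,u}},u)-c(f_S,u)\big)\Big|\le\gamma\le b/2.$$
Now apply Lemma 3.3 with $r=\tau+b/2$. ∎

## 4 Weakness

Fix a learning algorithm $A$. Let $\mathcal H_m$ be the set of its outputs on distributions supported on at most $m$ points.

**Definition 4.1 (Kutin and Niyogi [7])** The *weakness* of $A$ is
$$\mathrm{Weak}_D(A)=\liminf_{m\to\infty}\mathbf E\,\mathrm{Err}_S(\mathcal H_m).$$

From now on we assume that $\epsilon_*=\mathrm{Weak}_D(A)/2$ is positive. Since costs are at most 1, we have $\epsilon_*\le1/2$. We call $S\in\mathcal Z^m$ *good* if $\mathrm{Err}_S(\mathcal H_m)\ge\epsilon_*$.

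**Lemma 4.2** *For sufficiently large $m$, with probability at least $1-\exp(-m\epsilon_*^2/2)$, the set $S$ and all the sets $S^{i,u}$ are good.*

**Proof:** The function $R(S)=\mathrm{Err}_S(\mathcal H_m)$ is an infimum of functions with differences bounded by $1/m$, so it has the same property. It therefore suffices that $R(S)\ge\epsilon_*+1/m$. For large $m$ we have $\mathbf ER\ge3\epsilon_*/2+1/m$. Apply Lemma 3.1 with $r=\epsilon_*/2$. ∎

## 5 The stability of AdaBoost

We define floored AdaBoost in Section 5.1, analyze it in Section 5.2, and deduce the main theorem in Section 5.3. Section 5.4 treats the dependence on $T$.

### 5.1 Definition of floored AdaBoost

Let $\psi(x)=\ln\frac{1-x}{x}$ for $0<x\le1/2$, and $\psi(x)=0$ for $x>1/2$. Let $\sigma(x)$ be $x+1/2$ clipped to $[0,1]$.

**Definition 5.1** A *round with floor* $\theta\in[0,1/2]$ turns a distribution $p$ into a distribution $q$ as follows.

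1. Run $A$ to get $h=f_p$. Let $a(z)=c(h,z)$ and $\epsilon=\mathrm{Err}_p(h)$.
2. Let $\alpha=\psi(\max\{\epsilon,\theta\})$, and let $v(z)=\alpha\,(a(z)-1/2)$ for all $z\in\mathcal Z$.
3. Let $q(z)=p(z)e^{v(z)}/Z$, where $Z=\sum_zp(z)e^{v(z)}$.

*AdaBoost with floors* $\theta_1,\dots,\theta_T$ starts from the empirical distribution $p^1$ of $S$. Round $t$ uses the floor $\theta_t$ to turn $p^t$ into $p^{t+1}$, and we give its other quantities the subscript $t$. The output is
$$H(x)=\sigma\Big(\sum_{t=1}^T\alpha_t\big(h_t(x)-\tfrac12\big)\Big).$$
*AdaBoost* is the case in which every floor is zero. We denote its output by $g_S$.

**Note 5.2** The update in [7] multiplies $p$ by $(\epsilon/(1-\epsilon))^{1-a}$, and the analysis there takes $\epsilon\le1/2$ throughout (see the first line of the proof of [7, Lemma 5.3]). In that case the multiplier is proportional to $e^v$, so $g_S$ is exactly the classifier studied in [7]. Our definition also allows $\epsilon>1/2$, by giving such a round coefficient zero; see Note 5.7. If some $\epsilon_t$ is zero, we let $g_S$ be arbitrary. By Lemma 5.5, this never happens when $S$ is good.

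Since $1-\sigma(x)=\sigma(-x)$, for either value of the label we have
$$c(H,z)=\sigma\Big(\sum_{t=1}^Tv_t(z)\Big).\tag{1}$$
Thus the functions $v_t$ determine the final cost as well as the weights.

### 5.2 Bounding floored AdaBoost

**Lemma 5.3** *Run a round with floor $\theta>0$ from each of $p$ and $p'$, marking the second run with primes. Let $K=4(\lambda+1)/\theta$, where $A$ has $L_1$-stability $\lambda$. Then*
$$\|v-v'\|_\infty\le\tfrac38K\|p-p'\|\qquad\text{and}\qquad\|q-q'\|\le K\|p-p'\|.$$

**Proof:** Let $d=\|p-p'\|$. Stability gives $\|a-a'\|_\infty\le\lambda d$, and hence $|\epsilon-\epsilon'|\le(\lambda+1)d$. On $[\theta,1/2]$ we have $|\psi'(x)|=1/(x(1-x))\le2/\theta$, so $|\alpha-\alpha'|\le2(\lambda+1)d/\theta$. Also $0\le2\alpha\le e^\alpha\le1/\theta$, and likewise for $\alpha'$. Therefore
$$\|v-v'\|_\infty\le\alpha\|a-a'\|_\infty+\tfrac12|\alpha-\alpha'|\le\frac{\lambda d}{2\theta}+\frac{(\lambda+1)d}{\theta}\le\tfrac38Kd.$$

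For the second inequality, we may assume by symmetry that $Z\ge Z'$. Since $|v'|\le\alpha'/2$, we have $e^{v'}/Z\le e^{v'}/Z'\le e^{\alpha'}\le1/\theta$. Using $1-e^{-x}\le x$, we find at every point that
$$q-q'\le\frac{pe^v-p'e^{v'}}{Z}=q\,\big(1-e^{v'-v}\big)+(p-p')\frac{e^{v'}}{Z}\le q\,\|v-v'\|_\infty+\frac{(p-p')_+}{\theta}.$$
Summing over the points where $q>q'$ and doubling gives
$$\|q-q'\|\le2\|v-v'\|_\infty+d/\theta\le\tfrac34Kd+\tfrac14Kd=Kd.\qquad∎$$

**Corollary 5.4** *Suppose $A$ has $L_1$-stability $\lambda$. Then AdaBoost with positive floors $\theta_1,\dots,\theta_T$ has change-one stability*
$$\gamma=\frac3{4m}\sum_{t=1}^TK_1\cdots K_t,\qquad\text{where }K_t=\frac{4(\lambda+1)}{\theta_t}.$$

**Proof:** The runs from $S$ and $S^{i,u}$ start at distance at most $2/m$. By Lemma 5.3, they enter round $t$ at distance at most $\frac2mK_1\cdots K_{t-1}$, and so $\|v_t-v'_t\|_\infty\le\frac3{4m}K_1\cdots K_t$. Since $\sigma$ is 1-Lipschitz, (1) gives the result. ∎

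We next choose floors which have no effect on good training sets.

**Lemma 5.5** *If $S$ is good, then AdaBoost with floors $\theta_t=2^{1-t}\epsilon_*$ has $\epsilon_t\ge\theta_t$ in every round. Its run on $S$ is therefore the run of AdaBoost.*

**Proof:** In any round, with any floor,
$$\sum_zp(z)e^{\alpha a(z)}\le2.\tag{2}$$
This is clear if $\alpha=0$. Otherwise $\epsilon e^\alpha\le1$, and we average the convexity bound $e^{\alpha a}\le1-a+ae^\alpha$ against $p$.

Now $q$ is the normalization of $pe^{\alpha a}$, and $e^{\alpha a}\ge1$, so (2) gives $q\ge p/2$. Hence $p^t\ge2^{1-t}p^1$. Since $h_t\in\mathcal H_m$, we conclude that $\epsilon_t\ge2^{1-t}\,\mathrm{Err}_S(h_t)\ge\theta_t$. ∎

### 5.3 Main theorem

**Theorem 5.6** *Let $A$ have $L_1$-stability $\lambda$, with $\epsilon_*=\mathrm{Weak}_D(A)/2>0$. There is an $m_0$ such that, for all $m\ge m_0$ and all $T\ge1$, AdaBoost with $T$ rounds is $(\beta,\delta)$-stable, where*
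$$\beta=\frac2m\sum_{t=1}^T\frac{2^{t^2+1}(\lambda+1)^t}{\epsilon_*^{2t-1}},\qquad\delta=\exp(-m\epsilon_*^2/2).$$
*Furthermore, for all $\tau>0$,*
$$\Pr\big(|\mathrm{Err}_S(g_S)-\mathrm{Err}_D(g_S)|>\tau+\beta\big)\le\exp(-c_1\tau^2m)+\delta,\tag{3}$$
*where $c_1=(2m\beta)^{-2}$ depends only on $T$, $\lambda$, and $\epsilon_*$.*

This contains [7, Theorem 5.8], which has $\tau+\beta+\delta$ in place of $\tau+\beta$ in (3), and $c_2m^2\delta$ in place of the last term.

**Proof:** Let $B$ be AdaBoost with floors $\theta_t=2^{1-t}\epsilon_*$. Then $K_t=2^{t+1}(\lambda+1)/\epsilon_*$, and
$$K_1\cdots K_t=\frac{2^{t(t+3)/2}(\lambda+1)^t}{\epsilon_*^t}\le\frac{2^{t^2+1}(\lambda+1)^t}{\epsilon_*^{2t-1}},$$
because $(t-1)(t-2)\ge0$ and $\epsilon_*\le1$. By Corollary 5.4, $B$ has change-one stability $3\beta/8$. Since $1/m\le\beta/4$, Theorem 3.4 applies to $B$ with $b=\beta$. So the generalization error of $B$ exceeds $\tau+\beta$ with probability at most $\exp(-c_1\tau^2m)$.

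Take $m_0$ from Lemma 4.2; it does not depend on $T$. By Lemmas 4.2 and 5.5, outside an event of probability at most $\delta$, AdaBoost agrees with $B$ on $S$ and on every $S^{i,u}$. Both claims follow. ∎

**Note 5.7** The convention $\alpha\ge0$, implicit in [7], cannot be dropped. Suppose $\alpha=\ln\frac{1-\epsilon}{\epsilon}$ were used for $\epsilon>1/2$ as well. Take a small $\eta>0$, and put $\ell=\ln\frac{1-\eta}{\eta}$. Let $D$ be concentrated at $(x_0,0)$. Let $A$ always return the same $h$, with $h(x_0)=1-\eta$ and $h(x_1)=\frac12+\frac1{4\ell}$. For $T=1$ we have $\beta=16/((1-\eta)m)$. But as $m\to\infty$, flipping one label moves the output at $x_1$ by
$$\frac{1-2\eta+o(1)}{4\ell\eta(1-\eta)m},$$
which exceeds $\beta$ when $\eta$ is small.

### 5.4 Dependence on the number of rounds

The quadratic exponent in $\beta$ arises because Lemma 5.5 lets every $\epsilon_t$ be exponentially small. Jensen's inequality shows that they cannot all be that small at once.

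**Theorem 5.8** *In the setting of Theorem 5.6, let $L=4^{3+1/\epsilon_*}(\lambda+1)$. For all $m\ge m_0$ and $T\ge1$, AdaBoost with $T$ rounds is $(L^T/m,\delta)$-stable. Furthermore, for all $\tau>0$,*
$$\Pr\Big(|\mathrm{Err}_S(g_S)-\mathrm{Err}_D(g_S)|>\tau+\frac{3L^T}{m}\Big)\le L^T\exp\Big(-\frac{\tau^2m}{36L^{2T}}\Big)+\delta.$$

**Proof:** Run AdaBoost on a good set $S$. By Jensen's inequality, the update rule, and (2),
$$\exp\Big(\epsilon_*\sum_t\alpha_t\Big)\le\sum_zp^1(z)\,e^{\sum_t\alpha_ta_t(z)}=\prod_t\sum_zp^t(z)\,e^{\alpha_ta_t(z)}\le2^T.$$
Let $k_t(S)$ be the least positive integer with $2^{-k_t(S)}\le\epsilon_t$. Since $1/\epsilon_t\le2e^{\alpha_t}$, we have $k_t(S)\le2+\alpha_t/\ln2$. Hence $\sum_tk_t(S)\le N$, where $N=(2+1/\epsilon_*)T$.

For a vector $k$ of $T$ positive integers, let $B_k$ be AdaBoost with floors $2^{-k_t}$. It agrees with AdaBoost on every good $S$ with $k(S)\le k$ coordinatewise. Each $K_t$ is at least 8, so the sum in Corollary 5.4 is at most $8/7$ times its last term. Thus, if $\sum_tk_t\le2N$, then $B_k$ has change-one stability
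$$(4(\lambda+1))^T\,2^{2N}/m=L^T/m.$$

When $S$ and $S^{i,u}$ are both good, take $k=k(S)+k(S^{i,u})$. With Lemma 4.2, this proves the first claim. For the second, there are $\binom{\lfloor N\rfloor}{T}\le2^N\le L^T$ vectors $k$ with $\sum_tk_t\le N$. Apply Theorem 3.4 to each such $B_k$ with $b=3L^T/m$, take a union bound, and add the probability that $S$ is not good. ∎

Since $L$ is exponential in $1/\epsilon_*$, Theorem 5.6 can be the better bound for small $T$. We finish by showing that exponential growth in $T$ does occur.

**Example 5.9** Let $\mathcal X=\{-1,0,1\}$, and let $D$ be uniform on $(-1,0)$ and $(1,0)$. Write $\mu(p)$ for the mean of $x$ under $p$, and define
$$f_p(\pm1)=\tfrac14\pm\tfrac18\mu(p),\qquad f_p(0)=\tfrac12+\tfrac18\mu(p).$$
This learner has $L_1$-stability $1/8$. Its costs on the support of $D$ lie in $[1/8,3/8]$, so its weakness is positive. For $S$ drawn from $D^m$, put $\mu_t=\mu(p^t)$. Then
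$$\epsilon_t=\tfrac14+\tfrac18\mu_t^2,\qquad\operatorname{artanh}\mu_{t+1}=\operatorname{artanh}\mu_t+\tfrac18\alpha_t\mu_t.$$
It follows that $g_S(0)=\sigma(\operatorname{artanh}\mu_{T+1}-\operatorname{artanh}\mu_1)$. This is a smooth function of $\mu_1$ near zero, and its derivative at zero is $(1+\frac18\ln3)^T-1$.

Fix $T$ and let $m\to\infty$. Then $\mu_1\to0$ in probability, and reversing the sign of one training point changes $\mu_1$ by $2/m$. So, if AdaBoost is $(\beta_m,1/2)$-stable for all large $m$, the mean value theorem gives
$$\liminf_{m\to\infty}m\beta_m\ge2\Big(\big(1+\tfrac18\ln3\big)^T-1\Big).$$

## 6 Conclusions

With a weak and stable learner, AdaBoost agrees on almost all training sets with an explicit algorithm that is stable everywhere. Both parts of the theorem of Kutin and Niyogi follow from this. Varying the floors shows that the stability constant grows at most exponentially in $T$, and Example 5.9 shows that it can grow that fast.

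The example concerns stability only. It leaves open whether the same hypotheses give a bound on generalization error that is polynomial in $T$.
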